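\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm,algorithmic}
\usepackage[T1]{fontenc}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\begin{IEEEproof}}{\end{IEEEproof}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\init}{\mathrm{init}}

\begin{document}
\title{Constrained sc-LTL Planning with Run-Time Guarantees: Switching Policies for One Constraint, Undecidability for Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider planning in finite Markov decision processes (MDPs) with a co-safe linear temporal logic (sc-LTL) objective and sc-LTL constraints that are enforced at run time. After every history, the conditional probability of satisfying each constraint must reach a threshold attached to the current state.
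With one constraint, every feasible instance has an optimal policy that switches among at most $N+2$ stationary policies, where $N$ counts the states of the product MDP at which the constraint is in force, and $N$ modes can be necessary. This policy is computed exactly, in time polynomial in the size of the product MDP, without discounting or assumptions on the dynamics.
With two constraints, the optimal value can be transcendental, optimal policies can require infinite memory, and it is undecidable whether the optimal value exceeds a given rational number. This holds even if each specification only asks to reach an absorbing state.
The non-strict comparison is undecidable with three constraints, and feasibility is undecidable with four.
\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{utonomous} systems are commonly certified by a bound on risk. A survey drone, for instance, may be cleared to fly if it returns safely with probability at least $0.9$. Such a bound is computed before take-off and averages over all the ways in which the flight could unfold. An optimal planner exploits the averaging: it may give up on the drone in some situations and make up the loss in others. An operator who recomputes the risk during the flight can then find the bound violated, although the drone is following its certified plan. This motivates guarantees that remain valid while the system runs.

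Xuan and Wang~\cite{xw} studied planning with an objective and a safety constraint written in co-safe linear temporal logic (sc-LTL), with the constraint imposed at the initial time. They showed that an optimal policy switches among three stationary policies and can be found by linear programming (LP). We ask whether this structure survives when the guarantee must hold \emph{at run time}, that is, conditionally on every history. There are now infinitely many inequalities, and stationary policies on the product of the Markov decision process (MDP) with the specification automata are no longer sufficient.

The answer depends on the number of constraints.
\begin{enumerate}
\item With \emph{one} run-time constraint, switching policies remain optimal. The states at which the constraint binds can be ranked, and the controller remembers only the highest-ranked one that it has visited, and whether it has come to rest. An exactly optimal policy is computable in time polynomial in the size of the product MDP (Theorem~\ref{thm:one}).
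\item With \emph{two} run-time constraints, the optimal value can encode the solutions of any Diophantine equation (Theorem~\ref{thm:two}). It is therefore undecidable whether the optimum exceeds a given rational, and in some instances no finite-memory policy is optimal (Corollary~\ref{cor:two}).
\end{enumerate}
There is no such jump for constraints imposed at the initial time, where one LP on the product handles any number of them~\cite{ekvy}.

Sections~\ref{sec:prelim} and~\ref{sec:problem} give the background and the problem. Section~\ref{sec:reduction} reduces the case of one constraint to a terminating model, Section~\ref{sec:switching} constructs the switching policy and proves it optimal, and Section~\ref{sec:lp} computes it. Section~\ref{sec:undec} treats two or more constraints, and Section~\ref{sec:case} works through an example.

\subsection*{Related work}
Haviv~\cite{haviv} pointed out that optimal policies of constrained MDPs~\cite{altman} need not obey Bellman's principle. Constraints on continuation values are classical in contract theory. Harris and Holmstr\"om~\cite{hh} and Thomas and Worrall~\cite{tw} found optimal contracts that change only when such a constraint binds, and Marcet and Marimon~\cite{mm} described them by accumulated Lagrange multipliers. The nondecreasing multipliers in both halves of this paper come from that literature.

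The closest algorithmic work is that of Zhang, Cheng, and Conitzer~\cite{zcc} on planning with one participation constraint. They give an exact polynomial-time algorithm for finite horizons and, for discounted infinite horizons, an $\varepsilon$-optimal algorithm polynomial in the input size and $\log(1/\varepsilon)$. Gan and Mandal~\cite{gm} study MDPs with constraints on subprocesses. They show that stationary policies are suboptimal and NP-hard to optimize, and that history-dependent policies overcome both limitations. Our positive result is exact over an infinite horizon and needs no discount. Its ranking procedure resembles the largest-index-first computation of Gittins indices~\cite{vwb}.

Run-time reachability constraints can be written in probabilistic computation tree logic, for which policy synthesis is undecidable in general~\cite{bbfk}. Our instances use only one objective and two lower bounds. To our knowledge, undecidability was not known for this fragment. The reduction borrows the quadratic scoring rule~\cite{brier} and the idea of evaluating polynomials by probabilistic automata on bounded languages~\cite{bhh}. Its new ingredient is a register made of two Lagrange multipliers.

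\section{Preliminaries}\label{sec:prelim}

\subsection{Labeled Markov Decision Processes}
\begin{definition}
A labeled MDP (LMDP) consists of a finite state set $S$, an initial state $s_\init$, nonempty finite action sets $A(s)$, rational transition probabilities $T(s,a,s')$, and a labeling of the states by sets of atomic propositions.
\end{definition}

A \emph{policy} draws each action from a distribution that depends on the history $h_t$, which lists the past states and actions and ends in the current state $s_t$. A policy may also toss coins of its own. Their outcomes are recorded in the history, so a guarantee cannot be met by concealing a toss.

A policy is \emph{stationary} if it depends only on $s_t$. A \emph{finite-memory} policy has finitely many modes. On arrival in a state, it draws the new mode and the action from a distribution that depends only on this state and the previous mode. A \emph{switching policy} is a finite-memory policy that never returns to a mode it has left.

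An \emph{end component} is a nonempty set of states, each with a nonempty set of actions, that is closed and strongly connected under those actions. We use two standard facts~\cite[Sec.~10.6]{bk}.
\begin{itemize}
\item[(F1)] Under any policy, the states and actions that occur infinitely often almost surely form an end component. The maximal end components are disjoint and computable in polynomial time.
\item[(F2)] The maximal probabilities of reaching a set satisfy the Bellman equations. One deterministic stationary policy attains them from all states, and it is computable in polynomial time.
\end{itemize}

\subsection{Co-safe Specifications and the Product MDP}
A path satisfies an sc-LTL formula $\phi$ exactly when the labels of some finite prefix are accepted by a deterministic finite automaton for $\phi$~\cite{kv}. We take the automaton to be complete, with absorbing accepting states. The simplest example is $\lozenge Z$, which says that the set $Z$ is eventually visited.

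The \emph{product MDP} runs the LMDP together with the automata of all the specifications~\cite{bk,xw}. We keep only its reachable states. Its histories and policies correspond one-to-one to those of the LMDP. Each formula $\phi$ becomes $\lozenge Z_\phi$, where $Z_\phi$ is the set of product states at which its automaton accepts. No transition leaves $Z_\phi$. In particular, the indicator $\one_{Z_\phi}$ is constant on every end component.

\section{Problem Formulation}\label{sec:problem}
We are given an LMDP, sc-LTL formulas $\phi,\psi_1,\dots,\psi_k$, and rational thresholds $\tau_i(s)\in[0,1]$. The problem is
\begin{align}
\textbf{Objective:}\quad & \max_\pi\; P_\pi(\phi), \label{eq:obj}\\
\textbf{Constraints:}\quad & P_\pi(\psi_i\mid h_t)\ge\tau_i(s_t), \label{eq:con}
\end{align}
where \eqref{eq:con} must hold for $i=1,\dots,k$ and for every history $h_t$ of positive probability. A policy that satisfies \eqref{eq:con} is \emph{feasible}. The \emph{optimal value} is the supremum of $P_\pi(\phi)$ over feasible policies.

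A typical threshold is constant on the states where the system is operating and zero where it has failed. The problem of~\cite{xw} is the case $k=1$ in which the threshold is positive only at an auxiliary initial state that is never revisited.

\begin{example}\label{ex:drone}
A drone starts at a work site $w$. The action \emph{home} ends the flight safely without completing the task. The action \emph{survey} completes the task and ends the flight safely with probability $1/2$. Otherwise it blows the drone to a state $u$, from which the drone is lost with probability $1/4$ and returns to $w$ with probability $3/4$. Let $\phi$ ask for completion and $\psi$ for a safe end. The threshold is $2/3$ at $w$ and $u$, and zero elsewhere.

Always surveying gives $P(\phi)=P(\psi)=4/5$, so the bound holds at the start. At $u$, however, the probability of a safe end is only $3/5$. A stationary policy that surveys with probability $\theta$ has
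\[
P(\psi)=\frac{1-\theta/2}{1-3\theta/8},\qquad
P(\phi)=\frac{\theta/2}{1-3\theta/8}.
\]
The constraint at $u$ forces $\theta\le2/3$, and hence $P(\phi)\le4/9$. A better policy surveys at the start and switches to $\theta=2/3$ once $u$ has been visited. It is feasible and achieves $2/3$. The automata do not change state before the flight ends, so the product MDP does not supply this memory.
\end{example}

\section{Reduction to a Terminating Model}\label{sec:reduction}
In Sections~\ref{sec:reduction}--\ref{sec:lp} we take $k=1$, write $\psi$ and $\tau$ for the constraint, and work in the product MDP.

\subsection{Sufficiency of Switching Policies}
A product state $s$ is a \emph{checkpoint} if $\tau(s)>0$ and $s\notin Z_\psi$. At all other states \eqref{eq:con} holds automatically. Let $N$ be the number of checkpoints.

\begin{theorem}\label{thm:one}
Every feasible instance with one run-time constraint has an optimal switching policy with at most $N+2$ modes, each of which randomizes in at most one state. Feasibility can be decided, and such a policy and its rational value can be computed exactly, in time polynomial in the binary size of the product MDP and the thresholds. (The proof is completed in Section~\ref{sec:lp}.)
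\end{theorem}

The number of modes is optimal up to the additive constant.

\begin{example}
Let $p_i=i/(N+1)$ for $i=1,\dots,N$. The initial state leads uniformly to $N$ checkpoints with thresholds $p_i$, and each checkpoint leads to the same state $w$. At $w$, action $i$ ends the process, satisfying $\psi$ with probability $p_i$ and, independently, $\phi$ with probability $1-p_i^2$. After checkpoint $i$, a feasible random action $I$ has $\E p_I\ge p_i$. It therefore earns $1-\E p_I^2\le1-p_i^2$, with equality only if $I=i$ almost surely. Every optimal policy thus needs at least $N$ modes.
\end{example}

\subsection{Removing Infeasible States}
Repeat the following deletions until none applies. Delete a state if it has no action left, or if its maximal probability of reaching $Z_\psi$ in the current model is below its threshold. Delete an action if it can lead to a deleted state.

By induction on the deletions, a feasible policy almost surely avoids everything that is deleted. The instance is therefore infeasible if $s_\init$ is deleted. Otherwise we restrict the model to what remains. By (F2), there is then a deterministic stationary policy $\sigma_{\mathrm{safe}}$ that reaches $Z_\psi$ from every state $s$ with probability at least $\tau(s)$. This policy is feasible from every state.

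\subsection{Resting States and Frozen Checkpoints}
A state is \emph{resting} if it lies in an end component that contains no checkpoint. The maximal such components are computable by (F1). Let $\sigma_{\mathrm{rest}}$ be a deterministic stationary policy that stays inside each of them.

\begin{lemma}\label{lem:rest}
Under a feasible policy, from any initial state, almost surely $s_t$ is resting for all large $t$.
\end{lemma}
\begin{proof}
By L\'evy's zero--one law, $P_\pi(\psi\mid h_t)$ converges almost surely to the indicator of $\psi$. If $\psi$ holds, the path eventually stays in $Z_\psi$. If it fails, \eqref{eq:con} forces $\tau(s_t)=0$ for large $t$. In both cases the end component given by (F1) has no checkpoint.
\end{proof}

We give each resting state an extra action \emph{stop}, which stands for following $\sigma_{\mathrm{rest}}$ forever.

\begin{definition}
Let $U$ be a set of checkpoints, called \emph{frozen}, with numbers $\hat y(u)\in[0,1]$ for $u\in U$. In the model $\mathcal M_U$, the process terminates with a pair of payoffs $(x,y)$ in one of two ways:
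\begin{itemize}
\item on being in a state $u\in U$, with $(\tau(u),\hat y(u))$;
\item on stopping at a resting state $s$, with $(\one_{Z_\psi}(s),\one_{Z_\phi}(s))$.
\end{itemize}
A stationary policy $\sigma$ is \emph{proper} if it terminates almost surely from every state. Its expected payoffs from $s$ are denoted by $x_\sigma(s)$ and $y_\sigma(s)$.
\end{definition}

By Lemma~\ref{lem:rest}, the recurrent classes of $\sigma_{\mathrm{safe}}$ consist of resting states. Stopping in these classes gives a deterministic policy that is proper in every $\mathcal M_U$ and satisfies $x\ge\tau$ in $\mathcal M_\emptyset$.

For a multiplier $\lambda\ge0$, the Bellman inequalities for the payoff $y+\lambda x$ are
\begin{equation}\label{eq:bell}
\begin{aligned}
v(u)&=\hat y(u)+\lambda\tau(u), && u\in U,\\
v(s)&\ge\textstyle\sum_{s'}T(s,a,s')v(s'), && s\notin U,\ a\in A(s),\\
v(s)&\ge\one_{Z_\phi}(s)+\lambda\one_{Z_\psi}(s), && s\text{ resting}.
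\end{aligned}
\end{equation}

\begin{lemma}\label{lem:proper}
In a finite model with nonnegative terminal payoffs and a proper deterministic policy, the Bellman inequalities have a least solution. It is the payoff vector of a proper deterministic policy, computable in polynomial time, and it dominates the payoff vector of every proper policy.
\end{lemma}
\begin{proof}
Iterating the inequalities shows that any solution dominates the payoff of any proper policy. Now give nontermination the payoff zero. After scaling, expected payoffs are reachability probabilities, so (F2) yields a deterministic policy whose payoff vector $v$ solves the inequalities. States with $v=0$ lead only to such states, and on them we substitute the given proper policy. This does not change $v$. The result terminates with positive probability from every state, so it is proper.
\end{proof}

Let $v_U^\lambda$ be the least solution of \eqref{eq:bell}. We call a proper policy $\sigma$ \emph{$\lambda$-optimal} if $y_\sigma+\lambda x_\sigma=v_U^\lambda$ at all states. For each $s$, the function $\lambda\mapsto v_U^\lambda(s)$ is a maximum of finitely many affine functions. Writing $\partial^+$ for its right derivative, define
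\begin{equation}\label{eq:index}
\lambda(U)=\min\{\lambda\ge0:\ \partial^+v_U^\lambda(s)\ge\tau(s)\text{ for all }s\},
\end{equation}
with $\lambda(U)=\infty$ if there is no such $\lambda$. For large $\lambda$, the slope of $v_\emptyset^\lambda(s)$ is the largest $x_\sigma(s)$ over proper deterministic policies, and this is at least $\tau(s)$. Hence $\lambda(\emptyset)<\infty$.

\section{Optimality of Switching Policies}\label{sec:switching}
We lower the multiplier until the constraint becomes tight at some checkpoint. We then freeze that checkpoint, together with the policy in use, and continue. Each round contributes one mode.

\subsection{Freezing One Checkpoint}
\begin{lemma}\label{lem:round}
Suppose that $\lambda=\lambda(U)<\infty$.
\begin{enumerate}
\item[(a)] There is a deterministic $\lambda$-optimal policy $\sigma^+$ of $\mathcal M_U$ with $x_{\sigma^+}\ge\tau$.
\item[(b)] If $\lambda>0$, there are a checkpoint $u\notin U$ and a $\lambda$-optimal policy $\sigma$, randomizing in at most one state, such that $x_\sigma\ge\tau$ and $x_\sigma(u)=\tau(u)$.
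\end{enumerate}
Given $\lambda$, both are computable in polynomial time. The binary length of the probabilities in $\sigma$ is bounded by a polynomial in the size of $T$ and $\tau$, independently of $\hat y$. (The proof is in the Appendix.)
\end{lemma}

\begin{lemma}\label{lem:mono}
In case (b), put $U'=U\cup\{u\}$ and $\hat y(u)=y_\sigma(u)$. Then $\lambda(U')\le\lambda(U)$.
\end{lemma}
\begin{proof}
The policy $\sigma$ is proper in $\mathcal M_{U'}$. Its payoffs are unchanged, because the pair frozen at $u$ is the pair that it earned from $u$. Moreover, $v_U^\lambda=y_\sigma+\lambda x_\sigma$ solves \eqref{eq:bell} for $U'$, so $\sigma$ is $\lambda$-optimal in $\mathcal M_{U'}$. The affine function $\lambda'\mapsto y_\sigma+\lambda'x_\sigma$ thus lies below $v_{U'}^{\lambda'}$ and touches it at $\lambda$. This gives $\partial^+v_{U'}^\lambda\ge x_\sigma\ge\tau$.
\end{proof}

\subsection{The Switching Policy}
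Start from $U_0=\emptyset$. In round $j$, put $\lambda_j=\lambda(U_{j-1})$. If $\lambda_j>0$, take $\sigma_j$ and $u_j$ from Lemma~\ref{lem:round}(b), and freeze $u_j$ as in Lemma~\ref{lem:mono} to obtain $U_j$. If $\lambda_j=0$, take $\sigma_j$ from Lemma~\ref{lem:round}(a) and finish. If $J\le N$ checkpoints have been frozen, then
\[
\infty>\lambda_1\ge\dots\ge\lambda_J>\lambda_{J+1}=0 .
\]
Along any path, define
\begin{equation}\label{eq:mode}
j_t=\min\bigl(\{j:\ u_j\in\{s_0,\dots,s_t\}\}\cup\{J+1\}\bigr).
\end{equation}
Then $s_t\notin U_{j_t-1}$. The policy $\pi^*$ plays $\sigma_{j_t}$ at time $t$, and it switches to $\sigma_{\mathrm{rest}}$ for good when \emph{stop} is drawn. Since $j_t$ never increases, $\pi^*$ is a switching policy with at most $N+2$ modes.

Write $v_j$ for $v_{U_{j-1}}^{\lambda_j}$. By \eqref{eq:bell} for $i<j$, and by the choice of $u_j$ for $i=j$,
\begin{equation}\label{eq:frozen}
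v_j(u_i)=\hat y(u_i)+\lambda_j\tau(u_i)\qquad(i\le j,\ i\le J).
\end{equation}

\begin{lemma}\label{lem:feas}
The policy $\pi^*$ is feasible, and $P_{\pi^*}(\phi)=v_{J+1}(s_\init)$.
\end{lemma}
\begin{proof}
We show by induction on $j$ that in mode $j$ and state $s$, the conditional probabilities of $\psi$ and $\phi$ are $x_{\sigma_j}(s)$ and $y_{\sigma_j}(s)$. Since $\sigma_j$ is proper, the mode almost surely ends, either by stopping or by entering some $u_i$ with $i<j$. After stopping at $s'$, the two probabilities are $\one_{Z_\psi}(s')$ and $\one_{Z_\phi}(s')$. After entering $u_i$, they are $\tau(u_i)$ and $\hat y(u_i)$ by induction. These are the terminal payoffs of $\mathcal M_{U_{j-1}}$, which proves the claim.

Feasibility follows because $x_{\sigma_j}\ge\tau$ and $\sigma_{\mathrm{rest}}$ meets no checkpoint. The value follows from $\lambda_{J+1}=0$, using \eqref{eq:frozen} if $s_\init$ is frozen.
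\end{proof}

\subsection{Comparison with an Arbitrary Policy}
\begin{lemma}\label{lem:opt}
Every feasible policy $\pi$ has $P_\pi(\phi)\le v_{J+1}(s_\init)$.
\end{lemma}
\begin{proof}
Define $j_t$ by \eqref{eq:mode} along the path generated by $\pi$, and put $j_{-1}=J+1$. Let
\[
X_t=P_\pi(\psi\mid h_t),\qquad \Phi_t=v_{j_t}(s_t)-\lambda_{j_t}X_t .
\]
We claim that
\begin{equation}\label{eq:jump}
\Phi_t\le v_{j_{t-1}}(s_t)-\lambda_{j_{t-1}}X_t .
\end{equation}
This is an equality if $j_t=j_{t-1}$. Otherwise $s_t=u_i$ with $i=j_t<j_{t-1}=j$. By \eqref{eq:frozen}, the left side minus the right side is then $(\lambda_i-\lambda_j)(\tau(u_i)-X_t)$, which is at most zero by feasibility.

Since $s_{t-1}\notin U_{j_{t-1}-1}$, the second line of \eqref{eq:bell} holds for $v_{j_{t-1}}$ at $s_{t-1}$. Also, $X_t$ is a martingale. So \eqref{eq:jump} gives $\E[\Phi_t\mid h_{t-1}]\le\Phi_{t-1}$, and therefore $\E\Phi_t\le\Phi_0\le v_{J+1}(s_\init)$.

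By Lemma~\ref{lem:rest} and the third line of \eqref{eq:bell}, almost surely for large $t$,
\[
\Phi_t\ge\one_{Z_\phi}(s_t)+\lambda_{j_t}\bigl(\one_{Z_\psi}(s_t)-X_t\bigr).
\]
The first term tends to the indicator of $\phi$, and the second tends to zero by L\'evy's law. As $\Phi_t$ is bounded, Fatou's lemma gives $P_\pi(\phi)\le\liminf_t\E\Phi_t$.
\end{proof}

\section{Linear Programming Formulation}\label{sec:lp}
Algorithm~\ref{alg} collects the steps. It remains to compute $\lambda(U)$ and to bound the size of the numbers involved.

For a state $s$, the least $\lambda$ with $\partial^+v_U^\lambda(s)\ge\tau(s)$ is the least minimizer of the convex function $v_U^\lambda(s)-\lambda\tau(s)$. The system \eqref{eq:bell} is linear in $(v,\lambda)$. We can therefore find this minimizer by solving
\begin{equation}\label{eq:lp}
\min_{v,\ \lambda\ge0}\ v(s)-\lambda\tau(s)\quad\text{subject to \eqref{eq:bell}}
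\end{equation}
and then minimizing $\lambda$ over the optimal solutions. The largest result over all $s$ is $\lambda(U)$.

\begin{algorithm}
\caption{Planning with One Run-Time Constraint}\label{alg}
\begin{algorithmic}[1]
\small
\STATE Build the product MDP and remove infeasible states
\STATE \textbf{if} $s_\init$ was removed \textbf{then return} \texttt{Infeasible}
\STATE Compute the resting states and $\sigma_{\mathrm{rest}}$; set $U:=\emptyset$, $j:=1$
\WHILE{$\lambda(U)$, computed from \eqref{eq:lp}, is positive}
\STATE Obtain $\sigma_j$ and $u_j$ from Lemma~\ref{lem:round}(b)
\STATE $\hat y(u_j):=y_{\sigma_j}(u_j)$; $U:=U\cup\{u_j\}$; $j:=j+1$
\ENDWHILE
\STATE Obtain $\sigma_j$ from Lemma~\ref{lem:round}(a)
\STATE \textbf{return} $\sigma_1,\dots,\sigma_j,\sigma_{\mathrm{rest}}$ with the switching rule \eqref{eq:mode}
\end{algorithmic}
\end{algorithm}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:one}]
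Lemmas~\ref{lem:feas} and~\ref{lem:opt} show that $\pi^*$ is optimal. There are at most $N+1$ rounds, and each takes time polynomial in the size of the input and of the stored numbers $\hat y$.

The number $\hat y(u_j)$ is a linear combination of $1,\hat y(u_1),\dots,\hat y(u_{j-1})$. Its coefficients are termination probabilities under $\sigma_j$. By the last assertion of Lemma~\ref{lem:round} and Cramer's rule, they have a common denominator of polynomial length, independently of $\hat y$. A common denominator of the stored numbers thus gains only polynomially many bits per round. These numbers lie in $[0,1]$, so their length stays polynomial.
\end{IEEEproof}

\section{Undecidability with Two Constraints}\label{sec:undec}
With one constraint, the multiplier of a path takes at most $N+1$ values. With two, each multiplier can be raised to a level that depends on the other, and this can continue forever. We use this to perform arithmetic. Let $\mathbb N=\{0,1,\dots\}$, and write $|n|=n_1+\dots+n_m$ for $n\in\mathbb N^m$.

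\begin{theorem}\label{thm:two}
From an integer polynomial $F$ in $m\ge1$ variables, one can compute an instance with two run-time constraints, and rationals $B$ and $C>0$, such that the optimal value is attained and equals
\begin{equation}\label{eq:value}
B+C\sum_{n\in\mathbb N^m:\ F(n)=0}(64m^4)^{-|n|}.
\end{equation}
Each of $\phi,\psi_1,\psi_2$ asks to reach one absorbing state. Both thresholds are $1/4$ at all non-absorbing states and zero at the absorbing ones. (The proof is completed in Section~\ref{sec:finish}.)
\end{theorem}

The proof has three steps. We first replace probabilities by signed rewards. We then show that two constraints simulate a register that can only grow. Finally, we use the register to store a random $n\in\mathbb N^m$ and make the controller read it back while $F(n)$ is evaluated.

\subsection{From Rewards to Probabilities}\label{sec:rewards}
A \emph{reward model} is a finite MDP with rational rewards $r_0,\dots,r_k$ on its actions, which survives each step with a fixed rational probability $\delta\in(0,1)$. Let $X_i(h)$ be the expected total of $r_i$ from the history $h$ onward. The task is to maximize $X_0$ at the start, subject to $X_i(h)\ge0$ for $i\ge1$ and all histories $h$ of positive probability.

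Add absorbing states $o_0,\dots,o_{k+1}$, and distribute the termination probability $1-\delta$ of each action by
\[
T(s,a,o_i)=\frac{1-\delta}{k+2}+\eta\,r_i(s,a)\qquad(0\le i\le k),
\]
with the remainder going to $o_{k+1}$. These are probabilities when the rational $\eta>0$ is small. Summing over time gives, for every history before absorption,
\begin{equation}\label{eq:convert}
P_\pi(\lozenge o_i\mid h)=\frac1{k+2}+\eta X_i(h).
\end{equation}
A reward model is thus an instance of \eqref{eq:obj}--\eqref{eq:con} with $\phi=\lozenge o_0$, $\psi_i=\lozenge o_i$, and thresholds $1/(k+2)$ at the non-absorbing states.

\subsection{Two Constraints Simulate a Register}
\begin{definition}
Fix an integer $b\ge2$ and put $\gamma=b^{-2}$. A \emph{register process} is a finite MDP together with a real register, initially $z_0=0$. Each action carries rationals $(r,c,\alpha,\beta)$ with $|\alpha|\le b$. When taken at step $\ell$, it pays $r+cz_\ell$ and sets
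\[
z_{\ell+1}=\max\{z_\ell,\ \alpha z_\ell+\beta\}.
\]
The \emph{payoff} of a policy is the expected sum of the payments, discounted by $\gamma$.
\end{definition}

Fix a rational $M>0$. A deterministic policy of a register process is \emph{$M$-regular} if two conditions hold on its reachable histories. First, $\alpha z_\ell+\beta\ge z_\ell$ always. Second, there are numbers $x(h)\in[0,M]$, called \emph{slopes}, such that
\begin{equation}\label{eq:slope}
x(h)=c+\alpha\bar x(h),\qquad \bar x(h)=\gamma\,\E[x(h')\mid h].
\end{equation}
Here $c$ and $\alpha$ belong to the action chosen at $h$, and $h'$ is the next history.

We build a reward model with $k=2$ and $\delta=1/b$ that spends two steps on each step of the register process. Put $K=bM$.
\begin{itemize}
\item At a state $q$ of the process, the controller picks an action $a$ and a number $\omega\in\{-K,K\}$. The rewards $(r_0,r_1,r_2)$ are
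\[
(r,\ c+\omega,\ -\omega-K).
\]
On survival, the model moves to a new state $(q,a)$.
\item At $(q,a)$, the controller picks $\omega'\in\{0,M\}$. The rewards are
\[
b\cdot(\beta\omega',\ -\omega',\ \alpha\omega'+K).
\]
On survival, the model makes the transition of the action $a$ at $q$.
\end{itemize}
This model is finite and contains no register. Each of its policies induces a policy of the register process, which treats $\omega$ and $\omega'$ as coin tosses.

\begin{lemma}\label{lem:sim}
(a) The objective of a feasible policy of the reward model is at most the payoff of the policy that it induces. (b) Every $M$-regular policy is induced by a feasible policy whose objective equals its payoff.
\end{lemma}
\begin{proof}
(a) Compute $z_\ell$ from the chosen actions, and define multipliers
\[
(\mu_{1,t},\mu_{2,t})=
\begin{cases}
(z_\ell,z_\ell),&t=2\ell,\\
(z_{\ell+1},z_\ell),&t=2\ell+1,
\end{cases}
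\]
with $\mu_{i,-1}=0$. They are nondecreasing in $t$ and determined by $h_t$. Let $r_{i,t}$ be the rewards at time $t$, and let all sums run until termination. We have $z_\ell=O(b^\ell)$, while time $2\ell$ is reached with probability $b^{-2\ell}$. The sums below are therefore absolutely integrable, and exchanging the order of summation gives
\begin{equation}\label{eq:abel}
\E\sum_t\mu_{i,t}r_{i,t}=\E\sum_t(\mu_{i,t}-\mu_{i,t-1})X_i(h_t)\ge0
\end{equation}
for $i=1,2$. Hence the objective is at most $\E\sum_tL_t$, where $L_t=r_{0,t}+\mu_{1,t}r_{1,t}+\mu_{2,t}r_{2,t}$. Substituting the rewards,
\begin{align}
L_{2\ell}&=r+cz_\ell-Kz_\ell,\notag\\
L_{2\ell+1}&=b\bigl[Kz_\ell-\omega'(z_{\ell+1}-\alpha z_\ell-\beta)\bigr]\le bKz_\ell. \label{eq:odd}
\end{align}
The second step follows the first with probability $1/b$, so the terms $Kz_\ell$ cancel in expectation. What remains is the payoff of the induced policy.

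(b) Follow the regular policy. At its history $h$, draw $\omega$ with mean $\alpha\bar x(h)\in[-K,K]$ and $\omega'$ with mean $\bar x(h)\in[0,M]$, and ignore both outcomes afterwards. We claim that
\[
(X_1,X_2)=
\begin{cases}
(x(h),\ 0)&\text{at }q,\\
\bigl(0,\ b(\alpha\bar x(h)+K)\bigr)&\text{at }(q,a).
\end{cases}
\]
These values satisfy the one-step recursion for expected totals. At $(q,a)$, the recursion gives $X_1=-b\bar x+b^{-1}\E x(h')=0$ and $X_2=b(\alpha\bar x+K)$. At $q$, it gives $X_1=c+\alpha\bar x=x$ and $X_2=-\alpha\bar x-K+(\alpha\bar x+K)=0$. Since $\delta<1$, the recursion has only one bounded solution, which proves the claim.

All these values are nonnegative, so the policy is feasible. The multiplier $\mu_1$ rises only at odd times, when $X_1=0$, and $\mu_2$ rises only at even times, when $X_2=0$. So \eqref{eq:abel} is an equality. By regularity, so is \eqref{eq:odd}.
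\end{proof}

\subsection{A Register Process for a Polynomial}\label{sec:process}
Put $b=M=2m$ and $\kappa_j=\gamma^{m+1-j}$ for $0\le j\le m+1$. For $n\in\mathbb N^m$, define the \emph{codes}
\[
\xi_{m+1}=0,\qquad \xi_j=b^{-n_j}(1+\xi_{j+1})\quad(1\le j\le m).
\]
They satisfy $0\le\xi_j\le R_j$, where $R_j=m+1-j$. Let $G=1-F^2$, and expand it in binomial coefficients as
\[
G(n)=\sum_{e\in I}g_e\prod_{j=1}^m\binom{n_j}{e_j},
\]
where $I\subset\mathbb N^m$ is finite and nonempty and the $g_e$ are rational. Put $g=1+\max_e|g_e|$.

The process has the four parts below. Unless stated otherwise, an action pays nothing and has $(\alpha,\beta)=(1,0)$.

\emph{Writing.} The process starts in $E_m$. For $1\le j\le m$, the states $E_j$ and $E_j'$ each have one action, which leads to $E_j'$ or $E_{j-1}$ with probability $1/2$ each. The action at $E_j'$ uses the affine map $z\mapsto R_j-(R_j-z)/b$. Let $n_j$ be the number of visits to $E_j'$. By induction, the register equals $R_j-\xi_j$ on arrival in $E_{j-1}$. In particular, it equals $m-\xi_1$ at $E_0$.

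\emph{Deciding.} The state $E_0$ has two actions, \emph{claim} and \emph{pass}. Both pay $\kappa_0(2mz-m^2)$, use the map $z\mapsto2m-z$, and lead to $D_1$. The register becomes $m+\xi_1$.

\emph{Reading.} At $D_j$, call $\xi=z-(m+j-1)$ the \emph{offset}. For $j\le m$ there are two actions. The action \emph{expand} uses the affine map $\xi\mapsto b\xi$ and stays in $D_j$. The action \emph{advance} pays $\kappa_j(2\xi-1)$ and leads to $D_{j+1}$, where the offset is $\xi-1$.

\emph{Evaluating.} The states $D_j$ also carry a finite component, the \emph{tally}. After \emph{pass}, the tally is void and stays void. After \emph{claim}, it is a pair $(e,d)$, with $e$ uniform in $I$ and initially $d=e$. Each \emph{expand} at $D_j$ lowers $d_j$ by one with probability $1/2$, and the tally becomes void if $d_j$ would turn negative. The only action at $D_{m+1}$ pays $g_e/(8g)$ if the tally is $(e,0)$, and zero otherwise. It leads to a sink that pays nothing.

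Reading is \emph{honest} if it expands exactly $n_j$ times at each $D_j$. Honest reading enters $D_j$ with offset $\xi_j$ and advances at offset $1+\xi_{j+1}$. Given $e$, it ends with the tally $(e,0)$ with probability $\prod_j\binom{n_j}{e_j}2^{-n_j}$. After \emph{claim}, its expected final payment is therefore
\begin{equation}\label{eq:tally}
\varepsilon\,2^{-|n|}G(n),\qquad \varepsilon=\frac1{8g|I|}.
\end{equation}
The controller sees the tally and could raise this payment by misreading $n$. The payments for \emph{advance} form a scoring rule that makes this unprofitable.

\begin{lemma}\label{lem:honest}
Consider a point of honest reading, in state $D_j$ with offset $\xi$ and any tally. Continuing honestly is optimal. Its payoff is $\kappa_j\xi^2$ plus the expected discounted final payment.
\end{lemma}
\begin{proof}
For a compact interval $H$, let
\[
W_H(\xi)=\max_{w\in H}(2w\xi-w^2)=\xi^2-\operatorname{dist}(\xi,H)^2,
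\]
and write $W_j=W_{[0,R_j]}\ge0$. For $j\le m$ and every real $\xi$,
\begin{align}
\gamma\,W_j(\max\{\xi,b\xi\})&=W_{[0,R_j/b]}(\xi),\label{eq:expand}\\
2\xi-1+W_{j+1}(\xi-1)&=W_{[1,R_j]}(\xi).\label{eq:advance}
\end{align}
The first identity follows by rescaling $w$ when $\xi\ge0$, and both sides vanish when $\xi<0$. The second follows by shifting $w$ by one.

Both right sides are at most $W_j(\xi)$. Also, $\gamma\kappa_{j+1}=\kappa_j$, and the final payment lies in $[-1/8,1/8]$. So the nonnegative function $\kappa_j(W_j(\xi)+1/8)$, taken to be zero at the sink, satisfies the Bellman inequalities. It therefore bounds the payoff of every policy from $D_j$ with offset $\xi$.

At a point of honest reading, $\xi$ lies in $[0,R_j/b]$ if the honest action is \emph{expand}, and in $[1,R_j]$ if it is \emph{advance}. The right side of the identity for the honest action is thus $\xi^2$, and backward induction gives the stated payoff. The final payment is at least $m+1-j$ steps away, so this payoff is at least $\kappa_j(\xi^2-1/8)$.

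Since $R_j/b\le1/2$, the two intervals are at distance at least $1/2$. For the other action, the right side is thus at most $\xi^2-1/4$. That action earns at most $\kappa_j(\xi^2-1/4+1/8)$, whatever follows it. A first deviation is therefore never profitable.
\end{proof}

\subsection{Proofs of the Undecidability Results}\label{sec:finish}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:two}]
At $E_0$ the register equals $m-\xi_1$. By Lemma~\ref{lem:honest}, the best payoff of \emph{pass} is
\[
\kappa_0\bigl(2m(m-\xi_1)-m^2\bigr)+\gamma\kappa_1\xi_1^2=\kappa_0(m-\xi_1)^2 .
\]
The final payment comes $|n|+m+1$ steps after $E_0$. By \eqref{eq:tally}, choosing \emph{claim} instead adds
\begin{equation}\label{eq:gain}
\kappa_0\varepsilon\,(\gamma/2)^{|n|}G(n).
\end{equation}
Here $G(n)=1$ if $F(n)=0$, and $G(n)\le0$ otherwise. Let $\rho$ be the policy that claims exactly when $F(n)=0$ and reads honestly. Writing involves no choices, so $\rho$ is optimal.

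A given $n$ is written in $|n|+m$ steps, with probability $2^{-|n|-m}$. The payoff of $\rho$ is therefore
\begin{equation}\label{eq:payoff}
B_0+\kappa_0\varepsilon\Bigl(\frac\gamma2\Bigr)^{m}\sum_{F(n)=0}\Bigl(\frac\gamma2\Bigr)^{2|n|},
\end{equation}
where
\[
B_0=\kappa_0\sum_{n\in\mathbb N^m}(\gamma/2)^{|n|+m}(m-\xi_1)^2 .
\]
Since $\xi_1=\sum_{j=1}^mb^{-(n_1+\dots+n_j)}$, expanding the square writes $B_0$ as a finite sum of products of geometric series. So $B_0$ is a computable rational. Note also that $(\gamma/2)^2=(64m^4)^{-1}$.

We check that $\rho$ is $M$-regular. Its affine maps never lower the register, because the codes are nonnegative. As slopes, take $0$ at the sink, $2\kappa_j\xi$ at $D_j$ with offset $\xi$, and $2\kappa_0(m-\xi_1)$ at $E_0$. These lie in $[0,2m]$, and the slope at $D_{m+1}$ is zero. For \emph{expand}, \emph{advance}, and the actions at $E_0$, condition \eqref{eq:slope} reads
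\begin{align*}
2\kappa_j\xi&=b\gamma\cdot2\kappa_jb\xi,\\
2\kappa_j\xi&=2\kappa_j+\gamma\cdot2\kappa_{j+1}(\xi-1),\\
2\kappa_0(m-\xi_1)&=2m\kappa_0-\gamma\cdot2\kappa_1\xi_1,
\end{align*}
and all three identities hold. During writing, $c=0$ and $0<\alpha\gamma<1$. There we take the conditional expectation of the slope at $E_0$ times the product of the factors $\alpha\gamma$ still to come. This satisfies \eqref{eq:slope} and lies in $[0,2m]$.

By Lemma~\ref{lem:sim}, the optimal value of the reward model is attained and equals \eqref{eq:payoff}. Applying \eqref{eq:convert} with $k=2$ gives \eqref{eq:value}.
\end{IEEEproof}

We now use three published results. It is undecidable whether an integer polynomial has a zero in $\mathbb N^m$~\cite{mat}. The number $\sum_{n\ge0}q^{n^2}$ is transcendental for every algebraic $q$ with $0<|q|<1$~\cite{dnns}. A set of reals that is first-order definable in the ordered field $\mathbb R$ with rational coefficients is a finite union of points and intervals whose finite endpoints are algebraic~\cite{tarski}.

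\begin{corollary}\label{cor:two}
For feasible instances with two run-time constraints, the following hold.
\begin{enumerate}
\item[(a)] It is undecidable whether the optimal value exceeds a given rational, and also whether it equals that rational.
\item[(b)] In some instance, the optimal value is attained and transcendental, and no finite-memory policy is optimal, even with arbitrary real probabilities.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) The value \eqref{eq:value} exceeds $B$ if $F$ has a zero, and it equals $B$ otherwise.

(b) Take $F=n_1^2-n_1-n_2$. Its zeros are the pairs $(n,n^2-n)$, so the optimal value is $B+C\sum_{n\ge0}2^{-10n^2}$, which is transcendental.

Fix a number of modes, and fix which probabilities of the policy are zero. This determines the reachable pairs of a state and a mode. The conditional probabilities in \eqref{eq:obj}--\eqref{eq:con} depend only on this pair. They form the unique solution of a linear system whose coefficients are polynomials in the probabilities of the policy. The values of the feasible policies of this shape thus form a definable set. If this set contained the optimal value, that value would be its maximum and hence algebraic.
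\end{proof}

One more constraint handles the non-strict comparison.

\begin{theorem}\label{thm:three}
With three run-time constraints, it is undecidable whether some feasible policy has $P_\pi(\phi)$ at least a given rational. With four, it is undecidable whether a feasible policy exists.
\end{theorem}
\begin{proof}
In Section~\ref{sec:process}, take $G=F^2-1$, delete \emph{pass}, and remove the final payment from the payoff. The proof of Lemma~\ref{lem:honest} now applies without the terms $1/8$. Honest reading earns $B_0$, and a policy that deviates with positive probability earns strictly less.

In the reward model, let the final payment be a third reward $r_3$, and require $X_3\ge0$ at $E_0$ only. By \eqref{eq:convert}, this is a run-time constraint whose threshold is zero elsewhere. Under honest reading, $X_3$ at $E_0$ equals \eqref{eq:gain}.

If $F$ has no zero, then $G\ge0$, and Lemma~\ref{lem:sim}(b) gives a feasible policy with objective $B_0$. Conversely, a feasible policy with objective at least $B_0$ reads honestly almost surely, by Lemma~\ref{lem:sim}(a). Every $n$ is written with positive probability, so $G\ge0$ everywhere and $F$ has no zero.

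For the second statement, impose the bound on the objective as a fourth constraint at the initial state, which is never revisited.
\end{proof}

\begin{remark}
A reward model is a discounted MDP with $k$ participation constraints and discount factor $\delta$. By \eqref{eq:convert}, Theorem~\ref{thm:one} solves the case $k=1$ exactly in polynomial time, where~\cite{zcc} gives an $\varepsilon$-optimal algorithm. The instances of Corollary~\ref{cor:two} are reward models, so that corollary applies to the discounted problem with $k=2$.
\end{remark}

\section{Case Study}\label{sec:case}
We run Algorithm~\ref{alg} by hand on Example~\ref{ex:drone}. No state is removed, the checkpoints are $w$ and $u$, and the resting states are the ends of the flight.

In the first round, \emph{home} earns $(x,y)=(1,0)$ from $w$, and always surveying earns $(4/5,4/5)$. Hence
\[
v_\emptyset^\lambda(w)=\max\{\lambda,\tfrac45(1+\lambda)\},\qquad
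v_\emptyset^\lambda(u)=\tfrac34v_\emptyset^\lambda(w).
\]
The slope at $u$ jumps from $3/5$ to $3/4$ at $\lambda=4$, so $\lambda_1=4$. Mixing the two actions makes the constraint at $u$ tight when \emph{survey} has probability $2/3$. This is $\sigma_1$, and $u$ is frozen with the pair $(2/3,1/3)$.

In the second round, \emph{survey} earns $(5/6,2/3)$ from $w$. It is optimal at $\lambda=0$ and meets the threshold, so $\lambda_2=0$ and the algorithm ends. The switching policy of Example~\ref{ex:drone} is thus optimal, with value $2/3$. The best feasible stationary policy achieves $4/9$, and a guarantee at the initial time alone would allow $4/5$.

\section{Conclusion}
Switching policies and linear programming extend from a guarantee at the initial time to one guarantee that holds throughout the run. They do not extend to two such guarantees, since optimal policies can then need infinite memory and exact comparison of the optimum with a rational is undecidable. The negative results concern exact optimization and do not rule out approximation. We have not settled the non-strict comparison for exactly two constraints, or feasibility for two or three.

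\section*{Appendix}
\begin{IEEEproof}[Proof of Lemma~\ref{lem:round}]
Write $v=v_U^\lambda$. Call an action, possibly \emph{stop}, \emph{tight} if its inequality in \eqref{eq:bell} is an equality for $v$. The payoff of a proper policy is the unique solution of its linear equations. A proper policy is therefore $\lambda$-optimal exactly when it uses only tight actions.

Restrict the model to the tight actions, and apply Lemma~\ref{lem:proper} to the terminal payoffs $x$ and $1-x$. This yields deterministic $\lambda$-optimal policies $\sigma^+$ and $\sigma^-$. Among all $\lambda$-optimal policies, they respectively maximize and minimize $x_\sigma$ at every state.

Every $\lambda$-optimal policy gives an affine minorant of $v_U^{\lambda'}$ that touches it at $\lambda$, so $x_{\sigma^+}\le\partial^+v_U^\lambda$. Conversely, there are finitely many deterministic policies, so one of them is optimal along a sequence $\lambda'\downarrow\lambda$. By continuity it is $\lambda$-optimal, and its slope is $\partial^+v_U^\lambda$. Hence $x_{\sigma^+}=\partial^+v_U^\lambda\ge\tau$, which proves (a).

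Now let $\lambda>0$. The same argument shows that $x_{\sigma^-}$ is the left derivative at $\lambda$, which equals $\partial^+v_U^{\lambda'}$ for $\lambda'$ slightly below $\lambda$. By the minimality in \eqref{eq:index}, $x_{\sigma^-}(s)<\tau(s)$ for some $s$.

Order the states outside $U$ by increasing length of their shortest path to termination under $\sigma^-$. Let $\sigma^{(i)}$ use $\sigma^-$ on the first $i$ states and $\sigma^+$ on the others. Each of the first $i$ states has a path to termination through earlier states. From any other state, a path of $\sigma^+$ leads to termination or to one of the first $i$ states. So every $\sigma^{(i)}$ is proper.

Take the first $i$ for which $\sigma^{(i)}$ violates $x\ge\tau$. By (a), $i\ge1$. The policies $\sigma^{(i-1)}$ and $\sigma^{(i)}$ differ in one state. Let $\sigma_\theta$ use the action of $\sigma^{(i)}$ there with probability $\theta\in[0,1]$, and otherwise follow $\sigma^{(i-1)}$. This policy is proper and uses tight actions, so it is $\lambda$-optimal.

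Only one row of the linear system for $x_{\sigma_\theta}$ depends on $\theta$, and it does so affinely. By Cramer's rule, $x_{\sigma_\theta}(s)$ is a ratio of two affine functions of $\theta$, whose denominator does not vanish on $[0,1]$. The condition $x_{\sigma_\theta}(s)\ge\tau(s)$ therefore defines an interval $[0,\theta_s]$ in $[0,1]$. Let $u$ minimize $\theta_s$, and put $\sigma=\sigma_{\theta_u}$. Then $x_\sigma\ge\tau$. Since $\theta_u<1$, continuity gives $x_\sigma(u)=\tau(u)$.

The constraint at $u$ fails for $\theta=1$, so $u\notin U$ and $\tau(u)>0$. Also $u\notin Z_\psi$, because $Z_\psi$ is closed and disjoint from $U$, so that every proper policy has $x=1$ there. Thus $u$ is a checkpoint, which proves (b).

All these steps take polynomial time. Finally, $\theta_u$ solves a linear equation whose coefficients are built from determinants involving only $T$ and $\tau$. This gives the bound on its length.
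\end{IEEEproof}

\end{document}
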